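# Linear regularity without convexity: sharp thresholds for projection methods and Helly-type theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite collection of sets is linearly regular with modulus $\alpha$ when its intersection is a set of weak sharp minima, with that modulus, for the largest of the distances to the sets. For convex sets, any positive modulus yields linearly convergent projection methods. We show that for sets that are merely closed, the size of the modulus is decisive. For two closed sets in a Hilbert space, every alternating projection sequence converges linearly to a common point if $\alpha>1/\sqrt3$, or if $\alpha>1/\sqrt5$ and one set is convex. Both constants are exact thresholds for all methods that access the sets through projections. Below them, even a randomized method in $\mathbb R^n$ needs exponentially many projections, in the worst case, to lower the residual at all. For $N$ closed sets in $\mathbb R^n$ the threshold is $1-\Theta(1/N)$. We also prove Helly-type theorems in Hilbert space. Three closed sets that are pairwise linearly regular with modulus above $1/\sqrt3$ have a common point and are linearly regular, and this constant is sharp. For proximinal sets, the pairwise modulus $1-10^{-6}$ suffices for any finite number of sets.

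**Key words.** linear regularity – weak sharp minima – error bounds – nonconvex feasibility – alternating projections – oracle complexity – Helly-type theorems

## 1. Introduction

We study what linear regularity implies when nothing is known about the shape of the sets. The property bounds the distance to an intersection by a multiple of the largest distance to the individual sets. Its importance comes from algorithms: for convex sets it gives linear convergence of projection methods [4, 5].

Our starting point is the paper of Burke and Deng [6], who treat linear regularity as weak sharpness of a residual function. Since their residual is convex, they can express the property through normal cones. They also show that it follows when one set is invariant under projection onto the other [6, Theorem 9], a hypothesis taken from Lewis and Pang [16]. The normal cone description is not available for general closed sets. The link with invariance, however, has a quantitative converse that needs no convexity: if the modulus is large, projection onto one set nearly preserves the other. This observation drives our analysis.

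Alternating projections are examined in Section 3. Existing nonconvex convergence theorems impose angle conditions on normals or on consecutive projections [8, 15, 19], combine linear regularity with regularity of the individual sets [7, 10], or exploit special structure such as sparsity [11]. Luke, Teboulle, and Thao [17] show that local linear regularity is necessary for suitable uniform forms of linear convergence. We show that linear regularity is sufficient by itself, for arbitrary closed sets in a Hilbert space and from every starting point, once its modulus exceeds $1/\sqrt3$. If one set is convex, it is enough to exceed $1/\sqrt5$. In the first case we also find the exact worst-case rate.

Section 4 contains the main result, Theorem 3: no projection-based method improves on these two constants. Above them, a number of projections independent of the dimension halves the residual. Below them, the worst-case number in $\mathbb R^n$ is $2^{\Theta(n)}$. For $N$ closed sets we locate the corresponding threshold at distance of order $1/N$ from $1$.

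In Section 5 we ask whether linear regularity of a collection can be verified two sets at a time. For subspaces, results of this kind are due to Dymara and Januszkiewicz [9] and, in sharp form, to Kassabov [14]. We obtain such results for nonconvex sets in Hilbert space, with the existence of a common point as part of the conclusion. For three closed sets the exact threshold is again $1/\sqrt3$. For proximinal sets, one absolute constant smaller than $1$ works for every finite collection. We do not determine the best such constant, nor the exact threshold of Section 4 when $N\ge3$.

Section 2 collects the basic tools. Appendix A shows that a Banach space has a threshold below $1$ for alternating projections exactly when it is uniformly non-square.

## 2. Basic results and notation

Except in Appendix A, $X$ is a real Hilbert space. We write $\mathbb B$ for a closed unit ball, $\operatorname{dist}(x\mid D)$ for the distance from $x$ to $D$, and $P(x\mid D)$ for the set of points of $D$ nearest to $x$. The set $D$ is *proximinal* if $P(x\mid D)\ne\emptyset$ for all $x$. Proximinal sets are closed, and every nonempty closed subset of $\mathbb R^n$ is proximinal.

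Given nonempty closed sets $C_1,\dots,C_N\subset X$, put
$$C=\bigcap_{i=1}^N C_i,\qquad d_i(x)=\operatorname{dist}(x\mid C_i),\qquad \rho(x)=\max_{1\le i\le N}d_i(x).$$
We call $\rho$ the *residual*.

**Definition 1.** The collection $\{C_1,\dots,C_N\}$ is *linearly regular with modulus* $\alpha\in(0,1]$ if $C\neq\emptyset$ and
$$\alpha\operatorname{dist}(x\mid C)\le\rho(x)\qquad\text{for all }x\in X. \tag{1}$$

This is [6, Definition 1] with convexity omitted. Throughout, $\kappa=\alpha^{-2}$. Burke and Deng allow any monotone norm of $(d_1(x),\dots,d_N(x))$ as the residual. If that norm takes the value $1$ at $(1,\dots,1)$, the corresponding error bound implies (1) with the same $\alpha$. Our sufficient conditions therefore cover all of these choices.

The first lemma expresses the classical fact that $\|\cdot\|^2-\operatorname{dist}^2(\cdot\mid D)$ is convex [2].

**Lemma 1.** *For every nonempty $D\subset X$, all $y,z\in X$, and $t\in[0,1]$,*
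$$\operatorname{dist}^2((1-t)y+tz\mid D)\ge(1-t)\operatorname{dist}^2(y\mid D)+t\operatorname{dist}^2(z\mid D)-t(1-t)\|y-z\|^2 .$$

*Proof.* Equality holds when $D$ is a single point. Take the infimum over the points of $D$. □

**Lemma 2.** *Let $A,B\subset X$ be closed sets with $A\cap B\ne\emptyset$. Let $q\in P(x\mid B)$ and $d=\|x-q\|$.*

*(i) For $t\in[0,1]$ and $x_t=(1-t)x+tq$,*
$$t\operatorname{dist}^2(q\mid A\cap B)\le\operatorname{dist}^2(x_t\mid A\cap B)-(1-t)^2d^2 .$$

*(ii) If $\{A,B\}$ is linearly regular with modulus $\alpha$ and $\operatorname{dist}(x\mid A)\le a<d$, then*
$$\operatorname{dist}^2(q\mid A\cap B)\le(\kappa-1)\,\frac{d\,(d+a)^2}{2(d-a)} .$$

*Proof.* For (i), apply Lemma 1 to $A\cap B$ and use $\operatorname{dist}(x\mid A\cap B)\ge d$.

For (ii), take $t=(d-a)/(2d)$, so that $a+td=(1-t)d=(d+a)/2$. Both $A$ and $B$ are within this distance of $x_t$. By (1), the right-hand side in (i) is at most $(\kappa-1)(d+a)^2/4$. Divide by $t$. □

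*Remark 1.* For $\alpha=1$, Lemma 2(ii) with $a=0$ gives $P(x\mid B)\subset A$ for all $x\in A$. This is the invariance condition (d) of [6, Theorem 9].

Our examples are built by adding a common part to sets that do not meet.

**Lemma 3.** *Let $E_1,\dots,E_N,Z$ be nonempty sets with $\bigcap_iE_i=\emptyset$, and suppose that the sets $C_i=E_i\cup Z$ are closed. If*
$$\alpha\operatorname{dist}(x\mid Z)\le\max_i\operatorname{dist}(x\mid E_i)\qquad\text{for all }x,$$
*where $\alpha\in(0,1]$, then $\{C_1,\dots,C_N\}$ is linearly regular with modulus $\alpha$.*

*Proof.* We have $C=Z$ and $\rho(x)=\min\{\operatorname{dist}(x\mid Z),\max_i\operatorname{dist}(x\mid E_i)\}$. This argument is valid in any normed space. □

## 3. Alternating projections

**Definition 2.** An *alternating projection sequence* for $A,B$ is a sequence with $x_0\in A$, $x_{k+1}\in P(x_k\mid B)$ for even $k$, and $x_{k+1}\in P(x_k\mid A)$ for odd $k$. Its step lengths are $\delta_k=\|x_{k+1}-x_k\|$.

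The number $\delta_k$ is the residual at $x_k$, and $\delta_{k+1}\le\delta_k$ always holds. Nearest points may be chosen arbitrarily.

**Theorem 1.** *Let the closed sets $A,B\subset X$ be linearly regular with modulus $\alpha$, and let $(x_k)$ be any alternating projection sequence.*

*(i) If $\alpha>1/\sqrt3$, then for all $k$,*
$$\delta_{k+1}\le\theta\delta_k,\qquad\text{where }\theta=\sqrt{\frac{1-\alpha^2}{2\alpha^2}}<1 .$$

*(ii) If $B$ is convex and $\alpha>1/\sqrt5$, then for all even $k$,*
$$\delta_{k+1}\le\theta'\delta_k,\qquad\text{where }\theta'=\frac{\sqrt{1-\alpha^2}}{2\alpha}<1 .$$

*In either case $(x_k)$ converges R-linearly to a point of $A\cap B$.*

*Proof.* We may assume $\delta_k>0$.

(i) Apply Lemma 2(ii) with $x=x_k$ and $a=0$, exchanging $A$ and $B$ if $k$ is odd. This gives
$$\delta_{k+1}^2\le\operatorname{dist}^2(x_{k+1}\mid A\cap B)\le\tfrac12(\kappa-1)\delta_k^2=\theta^2\delta_k^2 .$$

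(ii) Let $k$ be even, $q=x_{k+1}$, and $m=(x_k+q)/2$. Convexity gives $\langle y-q,x_k-q\rangle\le0$ for $y\in B$, and hence $\|y-m\|^2\ge\|y-q\|^2+\delta_k^2/4$. Both sets are within $\delta_k/2$ of $m$. Taking the infimum over $y\in A\cap B$ and using (1), we get
$$\delta_{k+1}^2\le\operatorname{dist}^2(q\mid A\cap B)\le\tfrac14(\kappa-1)\delta_k^2 .$$

In both cases the step lengths decay geometrically, so the sequence converges R-linearly. Its limit belongs to both closed sets. □

*Remark 2.* The proof uses (1) only at midpoints of consecutive iterates, so it also gives a local theorem. Suppose (1) holds on a ball of radius $r$ about $z\in A\cap B$. Since $\delta_0\le\|x_0-z\|$, induction shows that the iterates stay in the ball if $\|x_0-z\|\le r(1-\theta)/3$, with $\theta'$ in place of $\theta$ in case (ii). The conclusions of Theorem 1 then hold.

**Proposition 1.** *For each $\alpha\in(1/\sqrt3,1)$ there are closed sets $A,B\subset\mathbb R^2$, linearly regular with modulus $\alpha$, and an alternating projection sequence with $\delta_{k+1}=\theta\delta_k>0$ for all $k$.*

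*Proof.* Note that $\kappa=1+2\theta^2$. For $k\in\mathbb Z$ put
$$p_k=(\theta^k,0),\qquad m_k=\tfrac12(p_k+p_{k+1}),\qquad h_k=\tfrac12\|p_k-p_{k+1}\|,$$
$$y_k^\pm=m_k+h_k\left(\theta^2-1,\ \pm\theta\sqrt{4-\theta^2}\right).$$
Direct calculation gives
$$\|y_k^\pm-m_k\|^2=\kappa h_k^2,\qquad\|y_k^\pm-p_k\|=2h_k,\qquad\|y_k^\pm-p_{k+1}\|=2h_{k+1}. \tag{2}$$
Let $Z$ consist of the origin and all $y_k^\pm$. Let $E_1$ and $E_2$ consist of the $p_k$ with even and odd $k$, respectively. The sets $A=E_1\cup Z$ and $B=E_2\cup Z$ are closed.

We check the hypothesis of Lemma 3. If the first coordinate of $x$ is nonpositive, the origin is closer to $x$ than every $p_k$, and the hypothesis holds at $x$. Otherwise, nearest points to $x$ in $E_1$ and $E_2$ can be chosen to form a consecutive pair $p_l,p_{l+1}$. Write $v=(v_1,v_2)=x-m_l$. Averaging the squared distances to $y_l^+$ and $y_l^-$ gives
$$\operatorname{dist}^2(x\mid Z)\le\|v\|^2+2h_l|v_1|+\kappa h_l^2\le\kappa\left(\|v\|^2+2h_l|v_1|+h_l^2\right).$$
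The last bracket equals $\max_i\operatorname{dist}^2(x\mid E_i)$, as required.

The first coordinate of $y_l^\pm$ lies in $[\theta^{l+1},\theta^l]$. Together with (2), this shows that no point of $Z$ is closer than $2h_k$ to $p_k$. Hence $(p_k)_{k\ge0}$ is an alternating projection sequence, with $\delta_k=2h_k$. □

*Remark 3.* These sets have isolated points accumulating at the origin. They are neither super-regular there in the sense of [15] nor intrinsically transversal in the sense of [8].

*Remark 4.* The strict inequalities in Theorem 1 are needed. For $\alpha=1/\sqrt3$, apply Lemma 3 with $E_1=\{(1,0)\}$, $E_2=\{(-1,0)\}$, and $Z=\{(0,\pm\sqrt3)\}$. The iterates can cycle between $(1,0)$ and $(-1,0)$.

For $\alpha=1/\sqrt5$, take $E_1=\{(1,0)\}$, $E_2=\{0\}\times\mathbb R$, and $Z=\{(0,\pm1)\}$. The iterates can cycle between $(1,0)$ and the origin. Here the hypothesis of Lemma 3 follows from
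$$s^2+r^2+1\le5\max\{s^2,\ (1-|s|)^2+r^2\}\qquad(s,r\in\mathbb R). \tag{3}$$
For $|s|\le1/2$, (3) holds with five times the second entry on the right. For $|s|\ge1/2$, it holds with four times the first entry plus the second.

## 4. Thresholds for arbitrary projection methods

The cycles in Remark 4 could be escaped by restarting, reflecting, or perturbing the iterates. We now show that, below the two thresholds, no such device helps in general.

**Definition 3.** A *projection method* in $\mathbb R^n$ receives $N$, $\alpha$, and a starting point $x_0$. It learns about the closed sets $C_1,\dots,C_N$ only through queries $(i,x)$, each answered by a point of $P(x\mid C_i)$. It finally outputs a point $\hat x$. Queries may be adaptive, randomized, and located anywhere in $\mathbb R^n$. Computation between queries is unrestricted.

Our upper bounds hold however the answers are selected. Our lower bounds hold even if the answer is always the lexicographically least nearest point.

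We use the standard device of hiding a random direction; see [18] for background on oracle lower bounds. We also use the spherical cap estimate [3, Lemma 2.2]: if $h$ is uniform on the unit sphere of $\mathbb R^m$, $w\in\mathbb R^m$, and $0<\eta<1$, then
$$\operatorname{Prob}\{|\langle w,h\rangle|>\eta\|w\|\}\le2e^{-m\eta^2/2}. \tag{4}$$

**Theorem 2.** *Let $N\ge2$ and $\alpha>0$, and assume one of the following:*

*(a) $\alpha^2<(N-1)/(N+1)$;*

*(b) $N=2$ and $\alpha<1/\sqrt5$.*

*Then there is $c=c(N,\alpha)>0$ with the following property. For every $n\ge2$ and every projection method making at most $T$ queries, there are closed sets $C_1,\dots,C_N\subset\mathbb R^n$, linearly regular with modulus $\alpha$, and a point $x_0\notin C$ such that*
$$\operatorname{Prob}\{\rho(\hat x)<\rho(x_0)\}\le2(T+1)e^{-c(n-1)} .$$
*Under (b), $C_2$ can be taken to be a fixed hyperplane.*

*Proof.* Write $x=(s,w)\in\mathbb R\times\mathbb R^{n-1}$. In each case we construct disjoint closed sets $E_i$, constants $0<\delta<\tau$, and a set $Z_h$ for each unit vector $h\in\mathbb R^{n-1}$. They will have three properties.

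1. The sets $C_i=E_i\cup Z_h$ are linearly regular with modulus $\alpha$.
2. If $|\langle w,h\rangle|\le(\delta/\tau)\|w\|$, then $\operatorname{dist}(x\mid E_i)<\operatorname{dist}(x\mid Z_h)$ for every $i$.
3. The function $\rho_E=\max_i\operatorname{dist}(\cdot\mid E_i)$ attains a positive minimum at a point $x_0=(s_0,0)$.

These properties imply the theorem. Fix the random choices of the method and run it on the sets $E_i$ from $x_0$. Its queries and output form a list of at most $T+1$ points that does not depend on $h$. Now choose $h$ uniformly. By (4), all these points satisfy the inequality in property 2, except with probability at most $2(T+1)e^{-c(n-1)}$, where $c=\delta^2/(2\tau^2)$.

When they do, $P(x\mid C_i)=P(x\mid E_i)$ at every listed point. By induction on the queries, the run on the sets $C_i$ is the same as the run on the sets $E_i$. Therefore
$$\rho(\hat x)=\rho_E(\hat x)\ge\rho_E(x_0)=\rho(x_0)>0 .$$
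Averaging over the random choices of the method gives the asserted bound for at least one $h$.

*Construction under (a).* Choose $\delta\in(0,1/2)$ and $\tau>0$ such that
$$\tau^2>\frac{N^2-1}{4}+\delta^2,\qquad(1-2\delta)\frac{N-1}{2\tau}\ge\alpha .$$
This is possible because $(N-1)/\sqrt{N^2-1}>\alpha$. Put $b=(N-1)/2$ and
$$E_i=(i+N\mathbb Z)\times\delta\mathbb B,\qquad Z_h=(b+\mathbb Z)\times\{\pm\tau h\}.$$
Let $\sigma=\operatorname{dist}(s\mid b+\mathbb Z)\in[0,1/2]$. Since
$$\operatorname{dist}(s\mid i+N\mathbb Z)=\tfrac N2-\operatorname{dist}(s\mid i+\tfrac N2+N\mathbb Z),$$
we have
$$\max_i\operatorname{dist}(s\mid i+N\mathbb Z)=b+\sigma . \tag{5}$$
This gives property 3 with $s_0=b$. Also,
$$\operatorname{dist}^2(x\mid Z_h)=\sigma^2+\|w\|^2+\tau^2-2\tau|\langle w,h\rangle| . \tag{6}$$

Set $R=((b+\sigma)^2+\|w\|^2)^{1/2}$. Then $R\ge1/2$ and $b<\tau$, so (5) and (6) yield
$$\rho_E(x)\ge R-\delta\ge(1-2\delta)R\ge(1-2\delta)\frac b\tau\sqrt{\tau^2+\sigma^2+\|w\|^2}\ge\alpha\operatorname{dist}(x\mid Z_h).$$
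Property 1 follows from Lemma 3.

Finally, $b^2+2b\sigma\le(N^2-1)/4$. Hence, for every $i$,
$$\operatorname{dist}^2(x\mid E_i)\le(b+\sigma)^2+(\|w\|-\delta)^2<\sigma^2+\|w\|^2+\tau^2-2\delta\|w\| .$$
Comparison with (6) proves property 2.

*Construction under (b).* Choose $\delta,\tau>0$ with $\tau^2>1+\delta^2$ and $(1/\sqrt5-\delta)/\tau\ge\alpha$. Put
$$E_1=\{-1,1\}\times\delta\mathbb B,\qquad E_2=\{0\}\times\mathbb R^{n-1},\qquad Z_h=\{0\}\times\{\pm\tau h\}.$$
Then $C_2=E_2$ is a fixed hyperplane. Property 3 holds with $s_0=1/2$, and
$$\operatorname{dist}^2(x\mid Z_h)=\|x\|^2+\tau^2-2\tau|\langle w,h\rangle| .$$
By (3),
$$\rho_E(x)\ge\sqrt{\frac{\|x\|^2+1}{5}}-\delta\ge\left(\frac1{\sqrt5}-\delta\right)\sqrt{\|x\|^2+1}\ge\alpha\operatorname{dist}(x\mid Z_h),$$
which gives property 1. For $i=1,2$ we have
$$\operatorname{dist}^2(x\mid E_i)\le s^2+1+(\|w\|-\delta)^2<\|x\|^2+\tau^2-2\delta\|w\|,$$
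which gives property 2. □

For many sets, Theorem 2 requires the modulus to be within order $1/N$ of $1$. The next result shows that this order suffices.

**Proposition 2.** *Let $N\ge2$, and let the proximinal sets $C_1,\dots,C_N\subset X$ be linearly regular with modulus $\alpha$, where $\alpha^2\ge1-1/(128N)$. From any $x_0$, a deterministic method using at most $24N^2$ projections finds a point $\hat x$ with $\rho(\hat x)\le\rho(x_0)/2$.*

*Proof.* We may assume $x_0=0$ and $\rho(0)=1$. Take $p_i\in P(0\mid C_i)$ for $i\le N$, and set $p_{N+1}=\dots=p_{2N}=0$. Let $x$ always denote the mean of the current $2N$ points, and put
$$\Phi=\sum_{i=1}^{2N}\|p_i-x\|^2,\qquad t=\frac1{2N},\qquad\gamma=\frac1{16N}.$$
Initially $\Phi\le N$.

Repeat the following step. Choose $j\le N$ maximizing $\|p_j-x\|$. Let $z$ be the mean of the other $2N-1$ points, and compute $p'\in P(z\mid C_j)$. If
$$\|p'-z\|^2\le\|p_j-z\|^2-\gamma,$$
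replace $p_j$ by $p'$. Otherwise stop and output $\hat x=p_j$.

As a function of $p_j$, $\Phi$ is a constant plus $(1-t)\|p_j-z\|^2$. Each replacement therefore lowers $\Phi$ by at least $3\gamma/4$. The total number of projections is at most $N+64N^2/3+1\le24N^2$.

At termination put $d=\|p_j-x\|=(1-t)\|p_j-z\|$. By the choice of $j$, $\rho(x)\le d$. From $\Phi\le N$ we get $\|x\|\le1$ and
$$\|z-x\|=\frac d{2N-1}\le\frac{\sqrt N}{2N-1}\le\frac12 .$$
Thus $d_j(z)\le1+\|z\|\le5/2$. The stopping rule gives
$$\|p_j-z\|^2<d_j^2(z)+\gamma,$$
so $d^2<6.3$ and $\operatorname{dist}^2(z\mid C)>\|p_j-z\|^2-\gamma$.

Apply Lemma 1 to $C$ at $x=(1-t)z+tp_j$, and then use (1):
$$t\operatorname{dist}^2(p_j\mid C)\le\kappa d^2-(1-t)^2\|p_j-z\|^2+\gamma=(\kappa-1)d^2+\gamma .$$
Since $\kappa-1\le1/(127N)$, we conclude that
$$\rho^2(p_j)\le\operatorname{dist}^2(p_j\mid C)\le\frac{12.6}{127}+\frac18<\frac14 .\qquad\square$$

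Let $Q(n,N,\alpha)$ be the least $T$ for which some projection method with at most $T$ queries achieves $\rho(\hat x)\le\rho(x_0)/2$ with probability at least $1/2$. This is required for all collections of $N$ closed sets in $\mathbb R^n$ with modulus $\alpha$, all starting points, and all selections of nearest points. Define
$$\alpha_N=\inf\{\alpha\in(0,1]\mid\sup_nQ(n,N,\alpha)<\infty\}.$$
We can now state the main result.

**Theorem 3.**

*(i) $\alpha_2=1/\sqrt3$. For fixed $\alpha>1/\sqrt3$, alternating projections halve the residual with a number of queries independent of $n$. For fixed $\alpha<1/\sqrt3$, $Q(n,2,\alpha)=2^{\Theta(n)}$ as $n\to\infty$.*

*(ii) If $C_2$ is required to be convex, or even to be a hyperplane, the same statements hold with $1/\sqrt5$ in place of $1/\sqrt3$.*

*(iii) For every $N\ge2$,*
$$1-\frac2{N+1}\le\alpha_N^2\le1-\frac1{128N}.$$

*Proof.* For two sets, an initial projection onto $C_1$ at most doubles the residual. Theorem 1 then gives the dimension-free upper bounds in (i) and (ii). Proposition 2 gives the upper bound in (iii). Below the stated lower thresholds, Theorem 2 shows that at least $e^{c(n-1)}/4-1$ queries are needed.

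It remains to give an exponential upper bound. Let $r=\rho(x_0)>0$. By (1), the ball of radius $r/\alpha$ about $x_0$ meets $C$. Volume comparison gives an $r/2$-net of this ball with at most $(1+4/\alpha)^n$ points. One of them has residual at most $r/2$, and each residual can be evaluated with $N$ queries. □

*Remark 5.* Douglas–Rachford, averaged, relaxed, and inertial projection schemes all fall under Definition 3. For two sets, none of them has a better threshold than plain alternating projections.

## 5. Error bounds from pairwise regularity

We say that $C_1,\dots,C_N$ are *pairwise linearly regular with modulus $\alpha$* if every pair satisfies Definition 1 with that modulus. In this section the full intersection is not assumed to be nonempty.

**Theorem 4.** *Let the closed sets $C_1,C_2,C_3\subset X$ be pairwise linearly regular with modulus $\alpha>1/\sqrt3$, and put $\omega=\frac12\sqrt{1+\kappa}<1$. Then the sets have a common point and are linearly regular with modulus*
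$$\alpha\,\frac{1-\omega}{1+\omega}.$$
*There are three closed subsets of $\mathbb R^2$ that are pairwise linearly regular with modulus $1/\sqrt3$ and have no common point.*

*Proof.* Fix $\kappa'\in(\kappa,3)$ and put $\omega'=\frac12\sqrt{1+\kappa'}$. Let $D_i$ be the intersection of the two sets other than $C_i$. Call a pair of points $b,c$ *admissible* if $b\in D_i$ and $c\in D_j$ for some $i\ne j$. Each of the three sets contains a point of such a pair.

The midpoint $m$ of this pair is within $\|b-c\|/2$ of both $C_i$ and $C_j$. Let $l$ be the third index. Pairwise regularity provides $a\in D_l$ with $\|a-m\|^2\le\kappa'\|b-c\|^2/4$. Hence
$$\tfrac12\left(\|a-b\|^2+\|a-c\|^2\right)=\|a-m\|^2+\tfrac14\|b-c\|^2\le\omega'^2\|b-c\|^2 .$$
So one of the admissible pairs $a,b$ and $a,c$ has length at most $\omega'\|b-c\|$.

Given $x$, start with an admissible pair whose points are both within $\sqrt{\kappa'}\rho(x)$ of $x$, and iterate. Consecutive pairs share a point and their lengths decay geometrically. They therefore converge to a point $y\in C$, with
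$$\|x-y\|\le\sqrt{\kappa'}\rho(x)\left(1+\frac{2\omega'}{1-\omega'}\right).$$
Letting $\kappa'\downarrow\kappa$ proves the first assertion.

For the second, partition the triangular lattice of edge length $1$ into classes $\Lambda_1,\Lambda_2,\Lambda_3$ so that each lattice triangle has one vertex in each class. Let $C_i$ be the union of the two classes other than $\Lambda_i$. Then $C=\emptyset$.

If $x$ lies in a lattice triangle, the vertices of that triangle are nearest to $x$ in their respective classes. Choose coordinates in which the vertices in $\Lambda_1,\Lambda_2$ are $(\pm1/2,0)$, the third is $(0,\sqrt3/2)$, and $x=(s,v)$ with $v\ge0$. Then
$$\operatorname{dist}^2(x\mid\Lambda_3)\le s^2+v^2+\tfrac34\le3\left((|s|+\tfrac12)^2+v^2\right)=3\max_{i=1,2}\operatorname{dist}^2(x\mid\Lambda_i).$$
By Lemma 3, $\{C_1,C_2\}$ has modulus $1/\sqrt3$. The other pairs are symmetric. □

An induction on the number of sets would lose a constant factor at each step. The next theorem shows that this loss can be avoided entirely. The reason is that the estimate in Lemma 2(ii) resets the error in earlier constraints, so errors do not accumulate.

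**Theorem 5.** *Let $N\ge2$, and let the proximinal sets $C_1,\dots,C_N\subset X$ be pairwise linearly regular with modulus $\alpha\ge1-10^{-6}$. Then $C\ne\emptyset$ and*
$$\operatorname{dist}(x\mid C)\le420\,\rho(x)\qquad\text{for all }x\in X .$$

*Proof.* We have $\kappa\le1+3\cdot10^{-6}$. Applying Lemma 1 to $C_i\cap C_j$ and using pairwise regularity, we obtain, for $v=(1-t)y+tz$ with $t\in[0,1]$,
$$\kappa\max\{d_i^2(v),d_j^2(v)\}\ge(1-t)d_i^2(y)+t\,d_j^2(z)-t(1-t)\|y-z\|^2 . \tag{7}$$
This also holds when $i=j$.

We claim that for every $x$ there is $x'$ with
$$\|x'-x\|\le0.21\,\rho(x),\qquad\rho^2(x')\le0.999\,\rho^2(x). \tag{8}$$
Since $\sqrt{0.999}<0.9995$, iterating (8) gives a sequence of total length at most $(0.21/0.0005)\rho(x)=420\rho(x)$ whose residuals tend to zero. Its limit lies in $C$. Thus the claim proves the theorem.

Suppose that (8) fails at some $x$. Then $\rho(x)>0$. After translating, scaling, and relabeling, we have $x=0$, $\rho(0)=d_1(0)=1$, and
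$$\rho^2(y)>0.999\qquad\text{whenever }\|y\|\le0.21 . \tag{9}$$

Consider the index sets $I$ containing $1$ for which there is a point $q$ with
$$\|q\|\le1.05,\qquad d_i(q)\le0.03\quad\text{for all }i\in I. \tag{10}$$
The set $\{1\}$ qualifies. Choose a maximal such $I$ and a corresponding $q$. Put $w=q/10$ and $z=2w$. Then $\|z\|\le0.21$, $\|w\|^2\le0.011025$, and
$$d_i(w)\le0.9\cdot1.05+0.03=0.975\qquad(i\in I). \tag{11}$$
By (9), there are indices $j,l$ with $d_j^2(z)>0.999$ and $d_l^2(-z)>0.999$. Put $d=d_j(w)$.

First apply (7) to the indices $1,j$ and the points $0,z$, with $t=1/2$:
$$\kappa\max\{d_1^2(w),d^2\}\ge0.9995-0.011025=0.988475 .$$
The maximum therefore exceeds $0.994^2$. In view of (11), $d>0.994$ and $j\notin I$.

Next apply (7) to the indices $j,l$ and the points $w,-z$, with $t=1/3$. The intermediate point is $0$, so
$$\kappa\ge\tfrac23d^2+0.333-2\|w\|^2 .$$
It follows that $d^2<1.034$ and $d<1.017$.

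Now take $q'\in P(w\mid C_j)$. Since $w$ is the midpoint of $0$ and $z$, the parallelogram law gives
$$\|q'\|^2=2d^2+2\|w\|^2-\|q'-z\|^2\le2.068+0.02205-0.999<1.05^2 .$$
For each $i\in I$, (11) lets us apply Lemma 2(ii) at $w$, with $A=C_i$, $B=C_j$, and $a=0.975$. Here $d-a>0.019$ and $d+a<2$, so
$$d_i^2(q')\le3\cdot10^{-6}\cdot\frac{1.017\cdot4}{2\cdot0.019}<0.03^2 .$$
Also $d_j(q')=0$. Thus $q'$ satisfies (10) for $I\cup\{j\}$, contrary to the maximality of $I$. This proves (8). □

*Remark 6.* The constants in Theorem 5 have not been optimized. No pairwise modulus below $1/\sqrt2$ works for all $N$, even for convex sets. Indeed, let $u_1,\dots,u_N$, with $N\ge3$, be the unit vertices of a regular simplex centered at the origin. The half-spaces $\{x\mid\langle u_i,x\rangle\le-1\}$ have no common point. Moving in the direction $-(u_i+u_j)$ shows that each pair has modulus
$$\tfrac12\|u_i+u_j\|=\sqrt{\frac{N-2}{2N-2}} .$$

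*Remark 7.* The dimension-free Helly theorems of [1, 12] concern convex sets and produce a point near all of them. In Theorem 5, pairwise error bounds take the place of convexity, and the point lies in all the sets.

Two orthogonal hyperplanes have best modulus $1/\sqrt2$, so Theorem 5 does not cover nearly orthogonal configurations. These can be treated with the Euclidean residual, at the price of constants that depend on $N$.

**Theorem 6.** *Let $C_1,\dots,C_N\subset X$ be proximinal sets that intersect pairwise. Suppose that, with $\varepsilon=2^{-8N}$,*
$$\operatorname{dist}^2(x\mid C_i\cap C_j)\le(1+\varepsilon)\left(d_i^2(x)+d_j^2(x)\right)$$
*for all $x\in X$ and $i\ne j$. Then $C\ne\emptyset$, and the collection is linearly regular with modulus $4^{-N}$.*

*Proof.* Let $y\in C_i$, $q\in P(y\mid C_j)$, and $d=d_j(y)$. For $t\in(0,1)$, Lemma 2(i) and the hypothesis give
$$t\,d_i^2(q)\le\left[(1+\varepsilon)\left(t^2+(1-t)^2\right)-(1-t)^2\right]d^2\le(t^2+\varepsilon)d^2 .$$
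Taking $t=\sqrt\varepsilon$, we obtain
$$d_i(q)\le\sqrt2\cdot4^{-N}d_j(y). \tag{12}$$

Put $G_k=C_1\cap\dots\cap C_k$ and $\rho_k=\max_{i\le k}d_i$. We show by induction that every $x$ is within $(4^k-1)\rho_k(x)$ of some point of $G_k$. This is clear for $k=1$.

Assume it for some $k<N$, and choose such a point $y_0\in G_k$ for $x$. Given $y_l\in G_k$, put $r_l=d_{k+1}(y_l)$ and take $q_l\in P(y_l\mid C_{k+1})$. By (12) and the induction hypothesis, there is $y_{l+1}\in G_k$ with
$$\|y_{l+1}-q_l\|\le\sqrt2\cdot4^{k-N}r_l\le r_l/2 .$$
Hence $r_{l+1}\le r_l/2$ and $\|y_{l+1}-y_l\|\le3r_l/2$. The sequence converges to a point $y\in G_{k+1}$ with $\|y-y_0\|\le3r_0$. Since $r_0\le4^k\rho_{k+1}(x)$,
$$\|y-x\|\le(4^k-1+3\cdot4^k)\rho_{k+1}(x)=(4^{k+1}-1)\rho_{k+1}(x).\qquad\square$$

*Remark 8.* For closed subspaces, the hypothesis says that the Friedrichs angles are exponentially close to $\pi/2$; see [14, Section 1]. Theorem 6 thus extends a criterion of the Dymara–Januszkiewicz type [9] to arbitrary proximinal sets. For subspaces a tolerance of order $1/N$ suffices [14, Theorem 1.2]. We do not know the best tolerance for general sets.

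## A. Thresholds in Banach spaces

Burke and Deng work in normed spaces, so it is natural to ask how much of Theorem 1 depends on the inner product. For a real Banach space $X\neq\{0\}$ put
$$J(X)=\sup\{\min(\|v+u\|,\|v-u\|)\mid u,v\in\mathbb B\}.$$
Following James [13], $X$ is *uniformly non-square* if $J(X)<2$. Definitions 1 and 2 apply without change.

**Theorem 7.** *For a real Banach space $X\ne\{0\}$ the following are equivalent.*

1. *$X$ is uniformly non-square.*
2. *There is $\alpha\in(0,1)$ such that, for each pair of closed sets that is linearly regular with modulus $\alpha$, every alternating projection sequence converges.*

*When they hold, any modulus $\alpha>J(X)/2$ gives $\delta_{k+1}\le\dfrac{J(X)}{2\alpha}\,\delta_k$ for all $k$.*

*Proof.* Write $J=J(X)$. Suppose $J/2<\alpha'<\alpha\le1$ and $\delta_k>0$. Let $m$ be the midpoint of $x_k$ and $x_{k+1}$. By (1), there is a common point $y$ with $\|y-m\|\le\delta_k/(2\alpha')$. The vector $x_{k+1}-m$ obeys the same bound. By the definition of $J$,
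$$\min\{\|y-x_k\|,\|y-x_{k+1}\|\}\le\frac{J}{2\alpha'}\delta_k<\delta_k .$$
But $\|y-x_k\|\ge\delta_k$, because $x_{k+1}$ is a nearest point. So the minimum is the second entry, which is at least $\delta_{k+1}$. Letting $\alpha'\uparrow\alpha$ gives the stated estimate. Thus 1 implies 2.

Now suppose $J=2$, and fix $\varepsilon\in(0,1)$. Choose $u,v\in\mathbb B$ with $\|v\pm u\|>2-\varepsilon$. Let $f,g$ be norm-one functionals that norm $v+u$ and $v-u$, respectively. Then each of $f(u)$, $f(v)$, $-g(u)$, $g(v)$ exceeds $1-\varepsilon$. Put
$$Z=\{y\mid\|y+u\|\ge2,\ \|y-u\|\ge2\}.$$

Given $x$, let $r=\max\{\|x+u\|,\|x-u\|\}$, so that $r\ge\|u\|>1-\varepsilon$. Put $s=(r+2\varepsilon)/(1-\varepsilon)$. Then
$$\|x+sv+u\|\ge f(x-u)+2f(u)+sf(v)\ge2,$$
$$\|x+sv-u\|\ge g(x+u)-2g(u)+sg(v)\ge2 .$$
Hence $x+sv\in Z$, and
$$\operatorname{dist}(x\mid Z)\le s\le\frac{1+\varepsilon}{(1-\varepsilon)^2}\,r .$$
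By Lemma 3, the closed sets $\{u\}\cup Z$ and $\{-u\}\cup Z$ are linearly regular with modulus $(1-\varepsilon)^2/(1+\varepsilon)$, which is arbitrarily close to $1$. Yet $u,-u,u,\dots$ is an alternating projection sequence. Thus 2 fails. □
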